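\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cvar}{\mathsf{CVaR}_\delta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\as}{\alpha^{\star}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\sppm}{\textsf{sPPM}}
\newcommand{\cppm}{\textsf{cPPM}}
\newcommand{\oP}{\mathsf{P}}
\newcommand{\oD}{\mathsf{D}}

\title{The Risk Premium of Posted Prices:\\ Sharp Asymptotics for Online Selection under CVaR}
\author{Claude}
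\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $k$ units to adversarially arriving buyers with values in $[L,U]$. The best competitive ratio for expected welfare is $\as=1+\ell$, where $\ell=\ln(U/L)$. A seller who is judged by conditional value-at-risk at level $\delta$, and who may change the price only $\Delta$ times, pays a \emph{risk premium} on top of $\as$. We ask how the prices should be correlated to minimize this premium, and we answer the question in two limits, for fixed $\delta\in(0,1)$ and $U/L>1$. With no cap on price changes and $k\to\infty$, the optimal premium is $(1-\delta+o(1))\as\ell/(2k)$, and independent prices attain it. When $\Delta\to\infty$ and $k/\Delta\to\infty$, it is $(\kappa_\delta+o(1))(1-\delta)\ell^2/(2\Delta)$ for an explicit algebraic function $\kappa_\delta\in[25/27,1)$. It is attained by a mechanism that keeps its price after a high draw. In both limits, the single-seed correlated mechanisms of Nekouyan, Sun, Boutaba and Tan have a strictly larger leading constant, whatever their pricing functions and quotas. Our main lower bound reduces arbitrary mechanisms to an energy minimization problem on the line, which we solve with an explicit certificate.
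\end{abstract}

\section{Introduction}

The designer of a randomized online algorithm chooses both the distribution of each decision and the dependence between decisions. The second choice matters most when the algorithm is judged by its bad runs, because dependence determines whether unlucky draws cancel or accumulate.

We study this choice in online adversarial selection, where $k$ units are sold at posted prices to buyers with values in $[L,U]$. For expected welfare, one random price already achieves the optimal competitive ratio $\as=1+\ln(U/L)$ \cite{static}. Nekouyan, Sun, Boutaba and Tan \cite{source} replaced the expectation by $\cvar$, the mean of the worst $\delta$-fraction of outcomes, and capped the number of price changes at $\Delta$. They proposed the correlated posted-price mechanism \cppm, in which one random seed moves all prices up or down together. They solved the case $\Delta=0$ and showed that a fully-dynamic \cppm{} has ratio tending to $\as$ as $k\to\infty$. For general $\Delta$ they gave a design whose analysis gives up a factor of about two, and they conjectured that it can be refined to an optimal one.

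Convergence to $\as$ cannot tell us whether a single seed is the right way to randomize, because deterministic prices also converge to $\as$. The information lies in the excess of the ratio over $\as$, which we call the \emph{risk premium}. We therefore ask: \emph{what fraction of the deterministic premium can randomization remove, and which dependence between prices removes it?} To our knowledge, no lower bound above $\as$ has been published for randomized mechanisms with $\Delta\ge1$ in this model.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
 & Fully dynamic: $k\to\infty$ & $\Delta$-dynamic: $\Delta\to\infty$, $k/\Delta\to\infty$\\
Unit of premium & $\as\ell/(2k)$ & $\ell^2/(2\Delta)$\\
\midrule
Best deterministic mechanism & $1$ & $1$\\
Best mechanism & $1-\delta$ (\textbf{Theorem~\ref{thm:full}}) & $(1-\delta)\kappa_\delta$ (\textbf{Theorem~\ref{thm:cap}})\\
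\quad attained by & independent prices & sticky prices\\
\addlinespace
Any \cppm{} (\textbf{Theorem~\ref{thm:seed}}) & $>1-\delta$ & $>(1-\delta)\kappa_\delta$\\
\quad as $\delta\to0$, for every $n$ & $\ge1-O(\delta^n)$ & $\ge1-O(\delta^n)$\\
\bottomrule
\end{tabular}
\caption{Leading constants of the risk premium, for fixed $\delta\in(0,1)$ and $\ell=\ln(U/L)>0$.}
\label{tab:summary}
\end{table}

\subsection{Our Contribution and Techniques}

We determine the leading constant of the optimal premium in two regimes, for every fixed $\delta\in(0,1)$ and $U/L>1$. Without a cap, as $k\to\infty$, randomization removes exactly a $\delta$-fraction of the deterministic premium, and independent prices suffice. When the cap grows but is small relative to the inventory, randomization removes strictly more. An optimal mechanism then skips a price change whenever its current price was drawn close to the next price band. In both regimes every \cppm{} is suboptimal at leading order, so no refinement of the pricing functions or quotas of \cite{source} is optimal there. As $\delta\to0$, the fraction of the premium that a \cppm{} can remove vanishes faster than every power of $\delta$. Table~\ref{tab:summary} collects the results, and Appendix~\ref{apx:related} discusses further related work.

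The lower bounds for general mechanisms rest on two ideas. First, we pool all welfare levels that a mechanism can visit into one measure, whose mass is about the number of price changes. A window of consecutive quantiles of this measure is the cheapest way to meet a $\cvar$ target. Second, sliding the window along the measure bounds the premium by a quadratic interaction energy. Evenly spread mass does not minimize this energy. Equally spaced point masses do, and their spacing determines $\kappa_\delta$. We prove this by the linear programming method for energy bounds \cite{cohnkumar,edwin}, with a certificate that can be checked by hand.

\section{Problem Setting}

We use the model of \cite{source}. A seller has $k$ identical units. Buyer $t$ has value $v_t\in[L,U]$, is offered a price, and buys one unit if $v_t$ is at least the price and a unit remains. The instance $I=(v_1,\dots,v_T)$ is fixed in advance, and the seller knows only $k$, $L$ and $U$. Prices may depend on the history and on private randomness, and they may change at most $\Delta\le k-1$ times. The welfare $\ALG(I)$ is the sum of the values of the buyers served. The benchmark $\OPT(I)$ is the largest sum of at most $k$ values.

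For a bounded random variable $Z$ with quantile function $Q_Z$, we use the standard formulas \cite{shapiro}
\begin{equation}\label{eq:cvar}
\cvar[Z]=\frac1\delta\int_0^\delta Q_Z(a)\,da=\min\bigl\{\E[ZD]:0\le D\le1/\delta,\ \E D=1\bigr\}.
\end{equation}
Thus $\cvar$ is monotone, superadditive and at most the mean, and $|\cvar[Z]-\cvar[Z']|\le\E|Z-Z'|/\delta$. Throughout, $\delta\in(0,1)$, $\theta=U/L>1$, and
\[
\ell=\ln\theta,\qquad \as=1+\ell,\qquad \tau=1-\delta,\qquad \sigma=\delta\tau .
\]
We write $X$ and $Y$ for independent uniform variables on $[0,\delta]$ and $[0,\tau]$, and $\{x\}$ for the fractional part of $x$. Constants in $O(\cdot)$ depend only on $\delta$, $L$ and $U$, except in statements about $\delta\to0$.

\begin{definition}
The \emph{ratio} of a mechanism is $\alpha=\sup_I\OPT(I)/\cvar[\ALG(I)]$. Its \emph{risk premium} is $\alpha-\as$.
\end{definition}

\begin{definition}[\cite{source}]\label{def:cppm}
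A \cppm{} has $m\le\Delta+1$ fixed positive integer quotas $q_1,\dots,q_m$ with sum $k$, and nondecreasing functions $\phi_j:[0,1]\to[L,U]$ with $\phi_j(1)\le\phi_{j+1}(0)$. It draws one uniform seed $R\in[0,1]$. For $j=1,\dots,m$ in turn, it offers $q_j$ units at price $\phi_j(R)$.
\end{definition}

\subsection{The Algorithm: Sticky Posted Prices}

Our mechanism $\sppm(q,\eta)$ has an integer block size $q\ge1$ and a stickiness parameter $0\le\eta\le\min\{\delta,\tau\}/2$. Put
\begin{equation}\label{eq:params}
c=\frac{\tau+\eta^2/\delta}{2},\quad \varepsilon=\frac{\as q}{k+cq},\quad N=\Bigl\lfloor\frac{\ell}{\varepsilon}\Bigr\rfloor,\quad y_0=k-Nq,\quad \bar p_n=Ue^{-(N-n)\varepsilon}\ \ (n\in\mathbb Z).
\end{equation}
The mechanism sells $y_0$ units at price $L$ and then $N$ blocks of $q$ units. A fresh price for block $n$ lies in the band $[\bar p_n,\bar p_{n+1})$. If it falls near the top of the band, it is kept for block $n+1$ as well. When $\eta=0$ the prices are independent, as in the \textsf{r-Dynamic} mechanism of \cite{rdynamic}, but with marginals tuned to $\delta$.

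\begin{algorithm}[ht]
\caption{Sticky posted-price mechanism $\sppm(q,\eta)$}
Post price $L$ until $y_0$ units are sold\;
Let $F_0$ be uniform on $(0,1)$ with probability $\delta$, and $0$ otherwise\;
\For{$n=0,\dots,N-1$}{
Post price $P_n=\bar p_ne^{\varepsilon F_n}$ until $q$ more units are sold\;
\eIf{$F_n>1-\eta/\delta$}{Set $F_{n+1}=F_n-1$, so that the price is kept\;}
{Draw $F_{n+1}$ afresh: uniform on $(0,1)$ with probability $\delta/(1-\eta)$, and $0$ otherwise\;}
}
\end{algorithm}

\section{Main Results}

We first state the guarantee of \sppm. We then show that it is optimal at leading order in two regimes, and finally we compare it with single-seed pricing.

\begin{proposition}\label{prop:upper}
Fix $\delta$ and $\theta$. As $q/k\to0$, the risk premium of $\sppm(q,\eta)$ is at most
$c\,\as\ell\,q/k+O((q/k)^{3/2})$. The mechanism changes its price at most $N$ times. If $N\le\Delta/(1-\eta)-\Delta^{2/3}$, it makes more than $\Delta$ changes with probability at most $e^{-\Omega(\Delta^{1/3})}$.
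\end{proposition}

The proof is in Appendix~\ref{apx:upper}. Stickiness saves an $\eta$-fraction of the price changes but raises $c$ only by $\eta^2/(2\delta)$. A little stickiness therefore improves the guarantee when price changes are scarce.

\paragraph{Fully-Dynamic Pricing.} We begin with the case in which the cap does not bind.

\begin{theorem}[\textsc{Fully-Dynamic Risk Premium}]\label{thm:full}
Fix $\delta\in(0,1)$ and $\theta>1$, and let $\Delta=k-1$. As $k\to\infty$, the optimal ratio is
\[
\as+(1-\delta)\frac{\as\ell}{2k}+O(k^{-3/2}),
\]
and the independent prices of $\sppm(1,0)$ achieve this bound. The lower bound holds for every randomized online algorithm, even one that sees each value before deciding.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:full}]
On a slowly increasing instance, welfare grows in steps of nearly equal size, while the $\cvar$ target grows continuously. We show that the mean must then exceed the target by $(1-\delta)/2$ steps on average, whatever randomness was used earlier. This surplus consumes inventory. The full proof is in Appendix~\ref{apx:full}.
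\end{proof}

\paragraph{$\Delta$-Dynamic Pricing.} With a large inventory, the mechanism can also randomize the sizes of its steps. Define
\begin{equation}\label{eq:kappa}
\eta_\delta=\frac{1-\sqrt{1-3\delta(1-\delta)}}{3},\qquad
\kappa_\delta=(1-\eta_\delta)\Bigl(1+\frac{\eta_\delta^2}{\sigma}\Bigr)=\frac{2(1-\eta_\delta)^2}{2-3\eta_\delta}.
\end{equation}
Here $\sigma=\eta_\delta(2-3\eta_\delta)$ and $0<\eta_\delta\le1/6$, so $25/27\le\kappa_\delta<1$. Also $2\eta_\delta(1-2\eta_\delta)\le\sigma$, which gives $2\eta_\delta\le\min\{\delta,\tau\}$.

\begin{theorem}[\textsc{$\Delta$-Dynamic Risk Premium}]\label{thm:cap}
\textnormal{(i)} For all $\delta\in(0,1)$, $\theta>1$, $k$ and $\Delta\ge1$, every mechanism with at most $\Delta$ price changes has ratio at least
\[
\as+(1-\delta)\kappa_\delta\frac{\ell^2}{2\Delta}\Bigl(1-6\sqrt{\as/\Delta}\Bigr).
\]
\textnormal{(ii)} Fix $\delta$ and $\theta$, and let $\Delta\to\infty$ and $k/\Delta\to\infty$. Then the optimal ratio is
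\[
\as+\bigl((1-\delta)\kappa_\delta+o(1)\bigr)\frac{\ell^2}{2\Delta}.
\]
This is achieved by $\sppm(q,\eta_\delta)$ for a suitable $q$, with the price frozen after its $\Delta$-th change.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:cap}]
We sort the pooled welfare levels of a mechanism and let $\nu$ record the increments of their logarithms. This measure has mass about $\ell$ and lives on an interval of length about $\Delta$. To leading order, the premium is at least
\[
\frac\tau2\iint\Pr\bigl[X+Y>|x-x'|\bigr]\,d\nu(x)\,d\nu(x').
\]
Lemma~\ref{lem:energy} shows that point masses at spacing $1-\eta_\delta$ asymptotically minimize this energy. They correspond to a mechanism that visits each level of a fixed ladder with probability $1-\eta_\delta$, as \sppm{} does. The full proof is in Appendix~\ref{apx:cap}.
\end{proof}

\textit{Case Study of Theorem~\ref{thm:cap}: $\delta=1/2$.} Here $\eta_\delta=1/6$. A fresh price sits at the bottom of its band with probability $2/5$ and is log-uniform in the band otherwise. It is kept for one more block if it lands in the top third on the logarithmic scale. The premium is asymptotically $25/54$ of the deterministic premium, and no mechanism does better.

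\paragraph{The Cost of a Single Seed.} Our bounds for \cppm{} involve a random walk. Let $X_0,X_1,\dots$ be independent copies of $X$, and let $M_t$ be an independent Poisson process of rate $1$. Put
\[
Z_t=X_0+\dots+X_{M_t},\qquad w(t)=\Pr\bigl[\{Z_t\}+X\ge1\bigr].
\]
Thus $w(t)$ is the probability that the next step of the walk crosses an integer. It is less than $1/2$ (Lemma~\ref{lem:wrap}). Define
\[
C_1=\frac1\ell\int_0^\ell\bigl(1-2w(t)\bigr)dt,\qquad C_2=\Bigl(\frac1\ell\int_0^\ell\sqrt{1-2w(t)}\,dt\Bigr)^2 .
\]

\begin{theorem}[\textsc{Suboptimality of Single-Seed Pricing}]\label{thm:seed}
Fix $\delta\in(0,1)$ and $\theta>1$. The following hold uniformly over all mechanisms in Definition~\ref{def:cppm}.

\textnormal{(i)} As $k\to\infty$, the premium is at least $(C_1-o(1))\as\ell/(2k)$, and $C_1>1-\delta$.

\textnormal{(ii)} As $\Delta\to\infty$, the premium is at least $(C-o(1))\ell^2/(2\Delta)$ for a constant $C=C(\delta,\theta)$ with $C\ge C_2$ and $C>(1-\delta)\kappa_\delta$.

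\textnormal{(iii)} Both $C_1$ and $C_2$ are at least $1-2\Pr[M_\ell>1/\delta-2]$.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:seed}]
Prices driven by one monotone seed do not diversify, so a seed that sells one level cheaply sells every level cheaply. Quantitatively, the price at seed $r$ is bounded by the average revenue at the seeds $\{r+X\}$. Iterating this inequality produces the walk $Z_t$. The bound improves on the deterministic one only at steps where the walk wraps around the seed interval, and the first wrap needs at least $1/\delta$ steps. The full proof is in Appendix~\ref{apx:seed}.
\end{proof}

\section{Numerical Illustration}

We evaluate the leading constants at the three risk levels used in the experiments of \cite{source}. The entries are fractions of the deterministic premium, computed from the formulas above.
\begin{center}
\begin{tabular}{@{}lccc@{}}
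\toprule
$\delta$ & $0.05$ & $0.30$ & $0.50$\\
\midrule
Fully dynamic, $1-\delta$ & $0.950$ & $0.700$ & $0.500$\\
$\Delta$-dynamic, $(1-\delta)\kappa_\delta$ & $0.938$ & $0.658$ & $0.463$\\
\bottomrule
\end{tabular}
\end{center}
The airline data in \cite{source} have $\theta=14.3$. For this $\theta$ and $\delta=0.05$, Theorem~\ref{thm:seed}(iii) shows that the leading constant of every \cppm{} exceeds $1-10^{-9}$ in both regimes. This is consistent with the finding in \cite{source} that a single seed has a better lower tail than \textsf{r-Dynamic}. That comparison concerns one instance, and the marginals of \textsf{r-Dynamic} are tuned for expected welfare.

\section{Conclusion}

For a fixed risk level and value range, we found the leading constant of the risk premium when pricing is fully dynamic and when the cap is large but small relative to the inventory. Independent prices are asymptotically optimal in the first regime, and sticky prices in the second. A single monotone seed with ordered price levels is suboptimal in both.

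Our results are asymptotic and do not give the optimal ratio for small $\Delta\ge1$. We also leave open the constant for general bounded $k/\Delta$, where the cap and the integrality of the blocks interact. Finally, other spectral risk measures lead to other interaction kernels, and it would be interesting to know which of them are minimized by equally spaced point masses.

\appendix

\section{Further Related Work}\label{apx:related}

\paragraph{Online Selection and Limited Price Changes.} Geometric price ladders and increasing hard instances are classical in online knapsack and booking problems \cite{zhou,ball}. Deterministic thresholds for finite $k$ are studied in \cite{tan}. Independent prices in consecutive bands were introduced in \cite{rdynamic}, with ratio $\as e^{\as/k}$ in expectation when there are no production costs. Limits on the number of prices have been studied for Bayesian buyers and expected welfare in \cite{perez,huang}.

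\paragraph{Tail Risk in Online Algorithms.} Competitive analysis under CVaR is due to Christianson et al.~\cite{christianson}, and tail constraints are studied in \cite{dinitz,basiak,kraakman}. Both \cite{christianson} and \cite{source} express CVaR as an integral over a window of threshold quantiles. Our Lemma~\ref{lem:window} applies such windows to pooled welfare levels, which lets it handle arbitrary mechanisms. That comonotone sums are the riskiest sums with given marginals is classical \cite{dhaene}.

\paragraph{Energy Minimization.} Bounding an energy through a positive-definite minorant of its kernel is a standard method \cite{cohnkumar}. The closest analogue of Lemma~\ref{lem:energy} that we know is due to Edwin \cite{edwin}, who used the method to show that equally spaced clusters are optimal for certain smooth potentials on the line. Our kernel and certificate are different.

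\section{Revisiting Proposition~\ref{prop:upper}: Intuition behind the Design and Proof}\label{apx:upper}

\paragraph{Intuition.} When the highest value seen lies in band $n$, the revenue from earlier blocks is a sum of weakly dependent terms and is nearly constant. The remaining risk is whether block $n$ sells. Giving $F_n$ density $\delta$ makes the $\cvar$ of this sale grow linearly across the band.

Put $B=q(1/\varepsilon-c)=(k-c\ell q)/\as$. Then $k-B=q\ell/\varepsilon$, so $0\le y_0-B<q$ and $\bar p_0=Le^{\varepsilon(y_0-B)/q}$. The prices are nondecreasing, lie in $[\bar p_0,U)$, and satisfy $\bar p_{n-1}\le P_n<\bar p_{n+1}$. For $z\in[\bar p_0,U]$ let
\[
\Rev(z)=y_0L+q\sum_{n<N}P_n\one\{P_n<z\}.
\]

\begin{lemma}\label{lem:rev}
Uniformly in $z\in[\bar p_0,U]$, we have $\cvar[\Rev(z)]\ge Bz-O(q\sqrt\varepsilon)$.
\end{lemma}

\begin{proof}
By induction, $F_n$ has density $\delta$ on $(0,1)$. Indeed, this implies that block $n+1$ keeps the price with probability $\eta$ and draws afresh with probability $1-\eta$. For $n\ge1$, the variable $F_n$ also has density $\delta$ on $(-\eta/\delta,0)$, and its remaining mass is at $0$. Hence $\E F_n=\delta/2-\eta^2/(2\delta)=1/2-c$, and
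\[
q\,\E P_n=q\bar p_n\bigl(1+\varepsilon(\tfrac12-c)+O(\varepsilon^2)\bigr)=B(\bar p_{n+1}-\bar p_n)+O(q\varepsilon^2).
\]
For $n=0$ the same holds with error $O(q\varepsilon)$. Also $y_0L=B\bar p_0+O(q\varepsilon)$, which settles the case $z=\bar p_0$. Since $N=O(1/\varepsilon)$, summing gives
\begin{equation}\label{eq:mean}
y_0L+q\sum_{i<n}\E P_i=B\bar p_n+O(q\varepsilon).
\end{equation}

Next fix $i$, and let $\pi_j$ be the probability that block $j$ keeps the price, given $F_0,\dots,F_i$. For $j>i$ we have $\pi_{j+1}=\frac{\eta}{1-\eta}(1-\pi_j)$, and $\frac\eta{1-\eta}\le\frac13$. So $|\pi_j-\eta|=O(3^{-(j-i)})$. For $j\ge i+2$, the conditional law of $F_j$ is a mixture of the uniform law on $(-\eta/\delta,0)$ and the fresh law, with weights $\pi_j$ and $1-\pi_j$. Each price ranges over an interval of length $O(\varepsilon)$. Therefore $|\mathrm{Cov}(P_i,P_j)|=O(\varepsilon^23^{-|j-i|})$, and $\mathrm{Var}(\sum_{i<n}P_i)=O(\varepsilon)$.

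Write $z=\bar p_ne^{\varepsilon f}$ with $0\le n<N$ and $f\in(0,1]$. Then
\[
\Rev(z)\ge y_0L+q\sum_{i<n}P_i+q\bar p_n\one\{F_n<f\}-O(q\varepsilon).
\]
The indicator vanishes with probability $\delta(1-f)$, so its $\cvar$ equals $f$. By \eqref{eq:mean} and the variance bound, $\cvar[\Rev(z)]\ge B\bar p_n+q\bar p_nf-O(q\sqrt\varepsilon)=Bz-O(q\sqrt\varepsilon)$.
\end{proof}

The next lemma handles arbitrary arrival orders. Like the utilization lemmas of \cite{source}, it uses the fact that different runs sell similar numbers of units.

\begin{lemma}\label{lem:welfare}
For every instance with at least $y_0$ buyers there is a nonrandom $z\in[\bar p_0,U]$ such that every run satisfies $\ALG\ge\Rev(z)+\sum_t(v_t-z)_+-O(q\varepsilon)$.
\end{lemma}

\begin{proof}
Every run serves the first $y_0$ buyers. Regard a sold-out run as being in block $N$ with price $P_N=U$. A buyer who arrives during block $n$ then has utility $(v_t-P_n)_+$, for every $n\le N$.

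The numbers of units sold by two runs never differ by more than $2q$. Indeed, a run that leads by $2q$ is two blocks ahead and has the higher price, so the other run sells whenever it does. Thus the block indices of two runs always differ by at most $2$.

Let $z$ be the infimum of the final price over all runs. Every run sells out all blocks priced below $z$, so its revenue is at least $\Rev(z)$.

Take a reference run with final price $z'$ and final block $n$. It serves every buyer with $v_t>z'$. Suppose such a buyer faces a price above $z'$ in another run. Since $z'\ge\bar p_{n-1}$, that run is in block $n-1$ or later. The reference run therefore serves this buyer from one of the blocks $n-3,\dots,n$, so there are at most $4q$ such buyers. Every price in every run is below $\bar p_{n+3}$. Hence the total utility in any run is at least
\[
\sum_t(v_t-z')_+-4q(\bar p_{n+3}-\bar p_{n-1})=\sum_t(v_t-z')_+-O(q\varepsilon).
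\]
Let $z'\to z$ and add the revenue.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If fewer than $y_0$ buyers arrive, all are served. Otherwise $\OPT\le kz+\sum_t(v_t-z)_+$, and the two lemmas bound the ratio by
\[
\frac{k}{B-O(q\sqrt\varepsilon)}=\as+c\,\as\ell\,\frac qk+O\bigl((q/k)^{3/2}\bigr).
\]
The price changes only at a fresh draw, counting $F_0$ as one. Each draw after the first independently covers two blocks with probability $\eta/(1-\eta)$, and one block otherwise. The first $\Delta$ draws thus cover $\Delta/(1-\eta)-O(1)$ blocks in expectation. Hoeffding's inequality gives the last claim.
\end{proof}

\paragraph{The Deterministic Benchmark.} The same proof applies with $F_n\equiv0$ and $c=1/2$, and gives the upper bounds in the deterministic row of Table~\ref{tab:summary}. The ratio of a deterministic mechanism does not depend on $\delta$. The matching lower bounds therefore follow from Theorems~\ref{thm:full} and~\ref{thm:cap} by taking $\delta$ arbitrarily small.

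\section{Revisiting Theorem~\ref{thm:full}: Hard Instances, Windows and Proof}\label{apx:full}

A \emph{profile} on an interval is a family of uniformly bounded nonnegative random variables $W(v)$ that is nondecreasing and right-continuous in $v$ and satisfies $\cvar[W(v)]\ge v$. The \emph{excess} of a profile on $[L,U]$ is
\[
\Ex(W)=\int_L^U\frac{\E W(v)-v}{v^2}\,dv .
\]
Its integrand is nonnegative.

\paragraph{Hard Instances.} Fix an online algorithm with finite ratio $\alpha$, and integers $n\ge1$ and $1\le j\le r$. Put $\zeta=\ell/n$. For $i=0,\dots,n$, stage $i$ consists of $rk$ buyers of value $\hat v_i=Le^{i\zeta}$. Let $W_i$ be $e^\zeta\alpha/k$ times the welfare just after the $(jk)$-th buyer of stage $i$, and let $W_{-1}=0$. The instance could end there with $\OPT=k\hat v_i$, so $\cvar[W_i]\ge e^\zeta\hat v_i$.

Set $W(v)=W_i$ for the largest $i$ with $\hat v_i\le v$. This is a profile on $[L,U]$. At most $k$ units are sold, so summation by parts gives
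\[
e^\zeta\alpha\ge\sum_{i=0}^n\frac{W_i-W_{i-1}}{\hat v_i}=\frac{W(U)}U+\int_L^U\frac{W(v)}{v^2}\,dv .
\]
Taking expectations, we obtain
\begin{equation}\label{eq:excess}
e^\zeta\alpha\ge\as+\Ex(W).
\end{equation}

\paragraph{Windows.} Let $S$ be a nondecreasing function on an interval $J$, and let $A$ be the image of Lebesgue measure under $S$. When $(x-\delta,x+\tau)\subseteq J$, put
\[
g(x)=\E\,S(x-X),\qquad h(x)=\E\,S(x+Y).
\]

\begin{lemma}\label{lem:window}
Let $W$ be a profile on $[v_-,v_+]$ such that the law of every $W(v)$ is at most $A$ as a measure. If $g(x)\in[v_-,v_+)$, then
\[
\E W(g(x))-g(x)\ge\tau\bigl(h(x)-g(x)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $v\in(g(x),v_+]$. Let $\varrho\le1$ be the density of the law of $W(v)$ with respect to $A$. Let $Q$ be the quantile function of the probability density $\varrho\circ S$ on $J$. Then $S\circ Q$ is a quantile function of $W(v)$, and $Q(a')-Q(a)\ge a'-a$ whenever $a<a'$.

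If $Q(\delta)\le x$, then $Q(a)\le x-(\delta-a)$ for $a<\delta$. This gives $\cvar[W(v)]\le g(x)<v$, a contradiction. So $Q(\delta)>x$, and $Q(a)\ge x+(a-\delta)$ for $a>\delta$. Therefore
\[
\E W(v)=\delta\,\cvar[W(v)]+\int_\delta^1S(Q(a))\,da\ge\delta g(x)+\tau h(x).
\]
Now let $v\downarrow g(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The upper bound is Proposition~\ref{prop:upper} with $q=1$ and $\eta=0$, since $N\le k-1$ for large $k$.

For the lower bound we may assume $\alpha\le2\as$. Use the hard instance with $r=j=1$ and $\zeta\le1$, and put $a=e^\zeta\alpha/k$. Then $a=O(1/k)$, and $a\ge\as/k$ by \eqref{eq:excess}. A sale to a buyer of value $v$ adds $av$ to $W$.

Consider an interval $[v_-,v_+]\subseteq[L,U]$ of length $d=av_+$. Let $\widetilde W(v)$ be $W(v_-)$ plus $d$ times the number of sales to buyers with values in $(v_-,v]$. Each such sale adds between $(1-a)d$ and $d$ to $W$. Hence $\widetilde W\ge W$ is a profile on $[v_-,v_+]$, and
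\begin{equation}\label{eq:tilde}
W(v)\ge(1-a)\widetilde W(v)+aW(v_-).
\end{equation}

Let $\xi=W(v_-)\bmod d$. Every $\widetilde W(v)$ lies in $\xi+d\mathbb Z$, so its law is at most $A=\sum_{i\in\mathbb Z}\mathrm{law}(\xi+id)$. This measure corresponds to a nondecreasing $S$ on $\R$ with $S(x+1)=S(x)+d$. Choose $x_0$ with $g(x_0)=v_-$, so that $g(x_0+1)=v_+$.

The function $H=\tau(h-g)$ has period $1$ and mean $\tau d\,\E[X+Y]=\tau d/2$. Moreover $g+H=\int_{x-\delta}^{x+\tau}S$ has derivative $d$. By Lemma~\ref{lem:window} and the substitution $v=g(x)$,
\[
\int_{v_-}^{v_+}\bigl(\E\widetilde W(v)-v\bigr)dv\ge\int_{x_0}^{x_0+1}Hg'=\int_{x_0}^{x_0+1}H\,(d-H')=\frac{\tau d^2}{2}.
\]
By \eqref{eq:tilde} and $\E W(v_-)\ge v_-$, the same integral for $W$ is at least $(1-a)\tau d^2/2-ad^2/2$. The interval thus contributes at least $(\tau-2a)a^2/2$ to $\Ex(W)$.

The range $[L,U]$ contains $\ell/a-O(1)$ nonoverlapping intervals of this kind. Hence $\Ex(W)\ge\tau\ell a/2-O(a^2)\ge\tau\as\ell/(2k)-O(k^{-2})$. Insert this in \eqref{eq:excess} and let $\zeta\to0$.
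\end{proof}

\section{Revisiting Theorem~\ref{thm:cap}: The Energy Bound and Proof}\label{apx:cap}

Let $b(x)=\Pr[X+Y>|x|]$, and write $|\nu|$ for the total mass of a measure $\nu$. The following lemma is proved in Section~\ref{apx:energy}.

\begin{lemma}\label{lem:energy}
If $\nu$ is a finite nonnegative measure supported in an interval of length at most $m-2$, then
\[
\iint b(x-x')\,d\nu(x)\,d\nu(x')\ge\kappa_\delta\frac{|\nu|^2}{m}.
\]
\end{lemma}

\paragraph{Intuition.} Since $\int b=1$, evenly spread mass gives the constant $1$ as $m\to\infty$. Equal point masses at spacing $1-\eta$, with $\eta\le\min\{\delta,\tau\}$, give $(1-\eta)(1+2b(1-\eta))=(1-\eta)(1+\eta^2/\sigma)$. At $\eta=\eta_\delta$ this equals $\kappa_\delta$.

\begin{proposition}\label{prop:excess}
Let $W$ be a profile on $[L,U]$ whose laws are all at most one measure $A_0$, which has bounded support in $[0,\infty)$ and mass at most $\Delta+3$. Then
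\[
\Ex(W)\ge\tau\kappa_\delta\frac{\ell^2}{2\Delta}\Bigl(1-6\sqrt{\as/\Delta}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\rho=\sqrt{\as/\Delta}$. We may assume $\rho<1/6$. Put $\omega=\rho\ell/\as$.

\emph{Step 1: smoothing.} Let $A$ be $A_0$ plus the measure $dv/(\omega v)$ on $[L,U]$. It still dominates every law of $W$, and its mass is $m\le\Delta+3+\ell/\omega$. Let $S$ be its quantile function on $J=(0,m)$, and put $x_0=A([0,L])$ and $x_1=A([0,U))$.

On $(x_0,x_1)$ the function $S$ takes values in $(L,U)$ and runs from $L$ to $U$. Because of the added measure, $\ln S$ is $\omega$-Lipschitz there. Let $\nu$ be the restriction of $d\ln S$ to $[x_0+1,x_1-1]$. Then $|\nu|\ge\ell-2\omega>0$. Let $u$ be the distribution function of $\nu$, and put
\[
u^-(x)=\E\,u(x-X),\qquad u^+(x)=\E\,u(x+Y).
\]

\emph{Step 2: passing to logarithms.} Let $x\in[x_0+1,x_1-\tau]$ and $x-\delta\le y\le y'<x+\tau$. Then $S(y)\ge e^{-\omega}S(x)\ge e^{-\omega}g(x)$. Hence
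\[
S(y')-S(y)\ge S(y)\bigl(\ln S(y')-\ln S(y)\bigr)\ge e^{-\omega}g(x)\bigl(u(y')-u(y)\bigr).
\]
It follows that $h-g\ge e^{-\omega}g\,(u^+-u^-)$ at $x$. Since $g'(x)=(S(x)-S(x-\delta))/\delta$, also $g'\ge e^{-\omega}g\,(u^-)'$ at $x$. The derivative $(u^-)'$ vanishes outside $[x_0+1,x_1-\tau]$. Lemma~\ref{lem:window} and the substitution $v=g(x)$ now give
\[
\Ex(W)\ge\tau\int_{x_0+1}^{x_1-\tau}\frac{(h-g)g'}{g^2}\,dx\ge\tau e^{-2\omega}\int_\R(u^+-u^-)\,du^- .
\]

\emph{Step 3: the energy.} We have $\int u^-\,du^-=|\nu|^2/2$. Symmetrizing in $x$ and $x'$ gives
\[
\int u^+\,du^-=\iint\Pr[x'-Y\le x+X]\,d\nu(x)\,d\nu(x')=\frac12\iint\bigl(1+b(x-x')\bigr)\,d\nu(x)\,d\nu(x').
\]
By Lemma~\ref{lem:energy},
\[
\Ex(W)\ge\frac{\tau\kappa_\delta}{2}\cdot\frac{e^{-2\omega}(\ell-2\omega)^2}{\Delta+3+\ell/\omega}\ge\tau\kappa_\delta\frac{\ell^2}{2\Delta}\Bigl(1-2\omega-\frac{4\omega}\ell-\frac3\Delta-\frac{\ell}{\omega\Delta}\Bigr).
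\]
Finally, $\omega+\omega/\ell=\rho$, $\ell/(\omega\Delta)=\rho$, and $3/\Delta\le3\rho^2\le\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}}

\emph{Part (i).} Use the hard instance with $r=\Delta+1$, and place a checkpoint after every $k$-th buyer. Values are nondecreasing. The sales made during one period of constant price therefore go to a batch of at most $k$ consecutive buyers. There are at most $\Delta+1$ batches, and each is split by at most one checkpoint. So for some $j\le\Delta+1$, the expected number of batches split by the $j$-th checkpoint of a stage is at most $1$.

Define $W$ with this $j$. Then $\sum_{i\ge1}\Pr[W_i\ne W_{i-1}]\le\Delta+2$. The measure
\[
A_0(\cdot)=\Pr[W_0\in\cdot\,]+\sum_{i\ge1}\Pr[W_i\in\cdot\,,\ W_i\ne W_{i-1}]
\]
has mass at most $\Delta+3$ and dominates the law of every $W_i$. Apply Proposition~\ref{prop:excess} and \eqref{eq:excess}, and let $\zeta\to0$.

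\emph{Part (ii).} The lower bound is part (i). For the upper bound take $\eta=\eta_\delta$, and let $q$ be the least integer for which $N\le\Delta/(1-\eta)-\Delta^{2/3}$. Since $k/\Delta\to\infty$, we have $q=(1+o(1))(1-\eta)\ell k/(\as\Delta)$. Proposition~\ref{prop:upper} bounds the premium by
\[
(1+o(1))\,c\,(1-\eta)\frac{\ell^2}{\Delta}=(1+o(1))\,\tau\kappa_\delta\frac{\ell^2}{2\Delta}.
\]
Freezing the price alters the run with probability at most $e^{-\Omega(\Delta^{1/3})}$. It therefore lowers $\cvar[\ALG]$ by at most $e^{-\Omega(\Delta^{1/3})}\OPT/\delta$, which changes the ratio by $o(1/\Delta)$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{apx:energy}

Write $\eta=\eta_\delta$, $\lambda=(1-\eta)/\eta\ge5$ and $\Gamma=\min\{\delta,\tau\}/\eta\ge2$. Rescale the kernel to $b_0(z)=(\sigma/\eta^2)\,b(\eta z)$. The density of $X+Y$ is $\min\{x,\delta,\tau,1-x\}/\sigma$ on $[0,1]$. Hence
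\begin{equation}\label{eq:b0}
b_0(0)=2\lambda-1,\qquad -b_0'(z)=\min\{z,\Gamma,\lambda+1-z\}\ \text{ on }[0,\lambda+1],
\end{equation}
and $b_0=0$ on $[\lambda+1,\infty)$.

\paragraph{The Certificate.} Let $\psi$ be the convolution of $\one_{[-\lambda/2,\lambda/2]}$ with two copies of the uniform density on $[-1,1]$. It is even, has integral $\lambda$, and is supported in an interval of length $\lambda+4$. Define
\[
f=2\,\psi*\psi-\tfrac{13}{10}\,(\psi*\psi)''.
\]
Let $\nu_0$ be the image of $\nu$ under $x\mapsto x/\eta$. The function $\psi*\nu_0$ has integral $\lambda|\nu|$ and is supported in an interval of length $(m-2)/\eta+\lambda+4\le m/\eta$. Since $\psi'$ is odd, the Cauchy--Schwarz inequality gives
\[
\iint f(z-z')\,d\nu_0\,d\nu_0=2\int(\psi*\nu_0)^2+\tfrac{13}{10}\int(\psi'*\nu_0)^2\ge\frac{2\eta\lambda^2|\nu|^2}{m}.
\]
Now $(\eta^2/\sigma)\cdot2\eta\lambda^2=\kappa_\delta$. It therefore suffices to prove $f\le b_0$ on $[0,\infty)$.

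\paragraph{An Explicit Formula.} Let $Z$ be a sum of four independent uniform variables on $[-1,1]$. For $z\ge0$ its density is $\beta(z)=[(4-z)_+^3-4(2-z)_+^3]/96$. We have $\psi*\psi=(\lambda-|\cdot|)_+*\beta$ and $2(\lambda-|z|)_+=|z-\lambda|+|z+\lambda|-2|z|$. The convolution of $|\cdot|$ with $\beta-\frac{13}{20}\beta''$ is $|z|+\Phi(|z|)$, where
\[
\Phi(z)=2\,\E(Z-z)_+-\tfrac{13}{10}\beta(z)=\frac{K(4-z)-4K(2-z)}{960},\qquad K(t)=t_+^3(t^2-13).
\]
Since $\Phi=0$ on $[4,\infty)$, for $z\ge0$ we obtain
\begin{equation}\label{eq:f}
f(z)=2(\lambda-z)_++\Phi(|z-\lambda|)-2\Phi(z).
\end{equation}
On $[0,2]$, expansion gives
\begin{equation}\label{eq:Phi}
\Phi(z)=\frac{(1-z)^2}2-\frac{r(z)}{960},\qquad r(z)=z^2(4+39z+20z^2-3z^3).
\end{equation}
On this interval $30z^4\le r(z)\le240z^2$. The first inequality holds because $10z^2+3z^3\le32z$, and the second because $4+78+80\le240$. We claim that
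\begin{equation}\label{eq:Phiupper}
\Phi(z)\le(1-z)_+^2/2\qquad(z\ge0).
\end{equation}
On $[0,1]$ this follows from $r\ge0$. On $[1,2]$ we have $z-1\le z^2/4$, so $(z-1)^2/2\le z^4/32\le r(z)/960$. On $[2,\infty)$ it follows from $K(4-z)\le0$.

\paragraph{Verifying $f\le b_0$.} For $z\ge\lambda$, \eqref{eq:f} and \eqref{eq:Phiupper} give $f(z)=\Phi(z-\lambda)\le(\lambda+1-z)_+^2/2=b_0(z)$. For $z\in[0,\lambda]$ put $s(z)=b_0(z)-2(\lambda-z)$. We must show that
\[
\Phi(\lambda-z)-2\Phi(z)\le s(z).
\]
By \eqref{eq:b0}, $s(z)=-1+2z-z^2/2$ on $[0,2]$, and $s(z)=(z-\lambda+1)^2/2$ on $[\lambda-1,\lambda]$. On $[2,\lambda-1]$ the function $-s'$ is nonnegative and concave, and it vanishes at $\lambda-1$. So $s(z)/(\lambda-1-z)^2$ is nondecreasing there. As $s(2)=1$, we get
\begin{equation}\label{eq:slack}
s(z)\ge\Bigl(\frac{\lambda-1-z}{\lambda-3}\Bigr)^2\qquad(2\le z\le\lambda-1).
\end{equation}

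\textbf{Case I:} $0\le z\le2$. Here $\Phi(\lambda-z)\le0$. By \eqref{eq:Phi}, $-2\Phi(z)\le-(1-z)^2+z^2/2=s(z)$.

\textbf{Case II:} $2\le z\le4$. Again $\Phi(\lambda-z)\le0$. Put $t=4-z$. By \eqref{eq:slack} and $\lambda\ge5$, we have $s(z)\ge t^2/4$. On the other hand, $-2\Phi(z)=t^3(13-t^2)/480\le26t^2/480$.

\textbf{Case III:} $4\le z\le\lambda$. Here $\Phi(z)=0$, and $\Phi(\lambda-z)\le(z-\lambda+1)_+^2/2\le s(z)$. \qed

\section{Revisiting Theorem~\ref{thm:seed}: A Random Walk on the Seeds and Proof}\label{apx:seed}

\begin{lemma}\label{lem:wrap}
The function $w$ is continuous and less than $1/2$. Moreover $\int_0^\ell w<\delta\ell/2$, and $w(t)\le\Pr[M_\ell>1/\delta-2]$ for $t\le\ell$.
\end{lemma}

\begin{proof}
The function $w$ is a Poisson mixture of bounded constants, so it is continuous. The variable $\{Z_t\}$ has density at most $1/\delta$. Hence $w(t)=\E(\{Z_t\}-\tau)_+/\delta\le1/2$, with equality only if $\{Z_t\}$ is uniform on $[\tau,1]$. The event $\{M_t=0,\ X_0<\tau\}$ rules this out.

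The process $\lfloor Z_t\rfloor$ starts at $0$ and increases at expected rate $w(t)$. So
\[
\int_0^\ell w=\E\lfloor Z_\ell\rfloor=\frac{\delta(\ell+1)}2-\E\{Z_\ell\}.
\]
The density bound gives $\E\{Z_\ell\}\ge\delta/2$, with equality only if $\{Z_\ell\}\le\delta$ almost surely. The event $\{M_\ell=1,\ \delta<X_0+X_1<1\}$ rules this out. Finally, a crossing requires $(M_t+2)\delta>1$, up to a null event.
\end{proof}

The lemma proves part (iii) and the inequality $C_1>1-\delta$. We now prove the remaining claims.

\paragraph{Notation.} Fix a \cppm{} with ratio $\alpha=\as+p$. It suffices to consider sequences of mechanisms with $p\to0$. Put
\[
a_j=\frac{\alpha q_j}{k},\qquad T_j=\sum_{i\le j}a_i\phi_i,\qquad z_j=\phi_j(\tau),\qquad W(v)=\sum_ja_j\phi_j(R)\one\{\phi_j(R)\le v\}.
\]
Consider an instance whose values rise from $L$ to $v$ by factors of at most $e^\zeta$, with $k$ buyers per stage. Each unit priced at most $v$ is sold in the first stage that can afford it, so the welfare is at most $e^\zeta(k/\alpha)W(v)$. Letting $\zeta\to0$ shows that $W$ is a profile. Also $W(U)/U+\int_L^UW(v)v^{-2}\,dv=\sum_ja_j=\alpha$. Therefore
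\begin{equation}\label{eq:split}
p=G/U+\Ex(W),\qquad\text{where } G=\E T_m(R)-U\ge0 .
\end{equation}
Define two positive operators on bounded functions on $[0,1)$ by
\[
\oP f(r)=\E f(\{r+X\}),\qquad \oD f(r)=\E\bigl[f(\{r+X\})\one\{r+X\ge1\}\bigr].
\]

\paragraph{Step 1: A Constraint on the Prices.} Let $L\le v<\phi_j(r)$. Then $W(v)\le T_{j-1}(R)$ when $R\ge r$. Because the levels are ordered, $W(v)\le T_j(R)$ always. Use the density of $\{r+X\}$, evaluated at $R$, as the test variable in \eqref{eq:cvar}, and let $v\uparrow\phi_j(r)$. This gives the first inequality below, and the test with $v=U$ and $r=0$ gives the second:
\begin{equation}\label{eq:constraint}
\phi_j\le\max\{L,\ \oP T_{j-1}+a_j\oD\phi_j\},\qquad U\le\oP T_m(0).
\end{equation}

\paragraph{Step 2: The Higher Levels Are Small.} We first show that
\begin{equation}\label{eq:uniform}
\E W(v)-v=O(\sqrt p)\qquad\text{for all }v\in[L,U].
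\end{equation}
Let $d=\E W(v)-v$. If $U-v<d/2$, then $G\ge d/2$. Otherwise $\E W(v')-v'\ge d/2$ on $[v,v+d/2]$, so $\Ex(W)\ge d^2/(4U^2)$. In both cases \eqref{eq:split} gives \eqref{eq:uniform}.

Next, $T_m$ is nondecreasing, so
\[
G\ge\E T_m(R)-\cvar[T_m(R)]=\int_\delta^1\bigl(T_m-T_m(\delta)\bigr)+\frac\tau\delta\int_0^\delta\bigl(T_m(\delta)-T_m\bigr).
\]
Thus $\int_0^1|T_m-T_m(\delta)|=O(G)$, and monotonicity gives $|T_m(\tau)-T_m(\delta)|=O(G)$. Both $T_j$ and $T_m-T_j$ are nondecreasing, so $\int_0^1|T_j-T_j(\tau)|=O(G)$ for every $j$.

Let $j_0$ be the last index with $z_j=L$. It exists, since otherwise $\cvar[W(L)]=0$. As $\oD f(\tau)=0$ for all $f$, \eqref{eq:constraint} yields
\begin{equation}\label{eq:det}
z_j\le T_{j-1}(\tau)+O(G)\quad(j>j_0),\qquad U\le T_m(\tau)+O(G).
\end{equation}
For $j>j_0$ it follows that $\E W(z_j)\ge\E T_{j-1}(R)+\tau a_jL\ge z_j-O(p)+\tau a_jL$. By \eqref{eq:uniform}, $a_j=O(\sqrt p)$ for all $j>j_0$.

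\paragraph{Step 3: The Initial Levels.} Write $\sum_{j\le j_0}a_j=1+\xi$, $a=a_{j_0}$ and $x=\Pr[\phi_{j_0}(R)>L]$. All earlier levels have constant price $L$. We have
\[
L\le\E[W(L)\mid R>\tau]=L(1+\xi-ax/\delta),
\]
so $0\le ax\le\delta\xi$. Then $\E W(L)\ge L(1+\xi-ax)\ge L(1+\tau\xi)$, and \eqref{eq:uniform} gives $\xi=O(\sqrt p)$.

Let $\Xi=(a/\delta)\int_0^1(\phi_{j_0}-L)$, so that $\Xi\le\xi U$. For $r>\tau$, \eqref{eq:constraint} gives
\[
\phi_{j_0}(r)-L\le\bigl(L\xi+\Xi-aL(1-r)/\delta\bigr)_+ .
\]
Integrating, we get $\Xi\le(L\xi+\Xi)^2/(2L)$. This gives first $\Xi=O(\xi^2)$ and then $\Xi\le L\xi^2/2+O(\xi^3)$. Hence, pointwise,
\begin{equation}\label{eq:base}
L\le\oP T_{j_0}\le L(1+\xi)+\Xi\le L\exp\bigl(\xi+O(p^{3/2})\bigr).
\end{equation}

\paragraph{Step 4: Iteration.} From now on, sums run over $j>j_0$. Let $V_j=\oP T_j$. Since $V_{j-1}\ge L$, \eqref{eq:constraint} gives $\phi_j\le V_{j-1}+a_j\oD\phi_j$. Applying this twice in $V_j=V_{j-1}+a_j\oP\phi_j$ gives
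\[
V_j\le(\mathsf I+a_j\oP+a_j^2\oP\oD)V_{j-1}+a_j^3U .
\]
In the operator norm for bounded functions,
\[
\mathsf I+a_j\oP+a_j^2\oP\oD=e^{a_j\oP}-a_j^2\bigl(\tfrac12\oP^2-\oP\oD\bigr)+O(a_j^3).
\]
Put $t_j=\sum_{i>j}a_i$ and $\Lambda=\sum a_j^2=O(\sqrt p)$. Expand the product of these operators and apply it to the constant upper bound in \eqref{eq:base}. The cubic errors, together with the terms containing two or more quadratic corrections, contribute $O(\sqrt p\,\Lambda)$. For the other terms we use $\oP\one=\one$, $\sum a_j=\alpha-1-\xi$, and
\[
\bigl(e^{t\oP}\oP\oD\one\bigr)(0)=e^tw(t),
\]
which restates the definition of $w$. We obtain
\[
U\le V_m(0)\le L\,e^{\alpha-1+O(p^{3/2})}\Bigl(1-\sum a_j^2\bigl(\tfrac12-w(t_j)\bigr)+O(\sqrt p\,\Lambda)\Bigr).
\]
Here $\alpha-1=\ell+p$, and $\frac12-w$ is bounded away from zero on compact sets by Lemma~\ref{lem:wrap}. Taking logarithms gives
\begin{equation}\label{eq:key}
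p\ge\frac{1-o(1)}{2}\sum a_j^2\bigl(1-2w(t_j)\bigr).
\end{equation}

\paragraph{Putting Everything Together.} The points $t_j$ partition $[0,\ell+o(1)]$ into intervals of lengths $a_j=o(1)$, so the corresponding Riemann sums converge. Since $a_j\ge\as/k$, \eqref{eq:key} gives $p\ge(C_1-o(1))\as\ell/(2k)$. This proves part (i).

The sum in \eqref{eq:key} has at most $\Delta$ terms. By the Cauchy--Schwarz inequality,
\[
p\ge\frac{1-o(1)}{2\Delta}\Bigl(\sum a_j\sqrt{1-2w(t_j)}\Bigr)^2=(C_2-o(1))\frac{\ell^2}{2\Delta}.
\]

It remains to prove the strict inequality in part (ii). If it fails, some sequence of \cppm{}s with $\Delta\to\infty$ has $p\le(\tau\kappa_\delta+o(1))\ell^2/(2\Delta)$. The laws of $W$ are dominated by $\sum_{j=0}^m\mathrm{law}(T_j(R))$, which has mass at most $\Delta+2$. Proposition~\ref{prop:excess} and \eqref{eq:split} then force $G=o(1/\Delta)$. By \eqref{eq:det}, there is $G'=o(1/\Delta)$ such that the step function
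\[
H(v)=G'+\sum_{j=1}^ma_jz_j\one\{z_j\le v\}
\]
satisfies $H(v)\ge v$ on $[L,U]$. The range $[L,U)$ splits into at most $\Delta+1$ intervals on which $H$ is constant. On each of them, $H$ is at least the right endpoint. If $\ell_i$ are their logarithmic lengths, then
\[
\alpha+\frac{G'}L=\frac{H(U)}U+\int_L^U\frac{H(v)}{v^2}\,dv\ge1+\sum_i(e^{\ell_i}-1)\ge\as+\frac{\ell^2}{2(\Delta+1)} .
\]
This contradicts $\tau\kappa_\delta<1$ and completes the proof of Theorem~\ref{thm:seed}. \qed

\end{document}
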